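# Uniform convergence rates for ℓ¹-regularization with non-injective weak\*-to-weak continuous operators

Claude

*Autonomous unpublished manuscript*

**Key words:** ℓ¹-regularization, Tikhonov regularization, non-injective operator, variational source condition, uniform convergence rates

**MSC:** 65J20, 47A52

**Abstract**

We study ℓ¹-regularization for linear operators which are sequentially weak\*-to-weak continuous but need not be injective. Without any range condition we prove two variational source conditions in which the leading constant may be any number below one and no constant depends on the right-hand side. One bounds the distance to the set of all solutions and holds on the whole space. The other bounds the distance to the norm minimizing solutions and holds on a set containing all Tikhonov minimizers.

In the second condition the tails of the solutions carry factors determined by the null space. Either these factors all equal one, or they tend to infinity and cannot be reduced. Under finite basis injectivity, the first case occurs exactly if every prescribed decay of the tails admits a uniformly convergent reconstruction method.

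The remaining constants come from a compactness argument. They become explicit if a stability estimate on linearly independent columns is known. In one example this gives an order optimal Hölder rate, whereas variational source conditions for the same error on the whole space give at best a logarithmic rate.

## 1 Setting and notation

### 1.1 Setting

Let $A:\ell^1\to Y$ be a bounded linear operator from the real sequence space $\ell^1$ into a real Banach space $Y$. For $y^\dagger\in\mathcal R(A)$ we want to solve

$$Ax=y^\dagger \tag{1.1}$$

from data $y^\delta$ with $\|y^\delta-y^\dagger\|\le\delta$. The approximate solutions are minimizers $x_\alpha^\delta$ of

$$\frac1p\|Ax-y^\delta\|^p+\alpha\|x\|,\qquad p\ge1,\ \alpha>0. \tag{1.2}$$

Our only standing assumption is

$$\mathcal R(A^*)\subseteq c_0. \tag{1.3}$$

It is equivalent to sequential weak\*-to-weak continuity of $A$, and also to weak convergence to zero of the columns $Ae^{(k)}$, where $e^{(k)}$ are the unit sequences [4, Lemma 2.1].

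Let $L$ be the set of solutions to (1.1), $S$ the set of solutions with minimal norm, and $\|S\|$ this minimal norm. The tails of $S$ are measured by

$$\tau_n(S):=\sup_{x^\dagger\in S}\sum_{k>n}|x_k^\dagger|.$$

Convergence rates follow from variational source conditions

$$\beta\operatorname{dist}(x,S)\le\|x\|-\|S\|+\varphi(\|Ax-y^\dagger\|). \tag{1.4}$$

For injective $A$, Flemming and Gerth [6], building on [1, 7], proved (1.4) for all $x\in\ell^1$ and every $\beta\in(0,1)$ with

$$\varphi(t)=\inf_{n\in\mathbb N}\bigl(2\tau_n(S)+\gamma_nt\bigr). \tag{1.5}$$

Their numbers $\gamma_n$ depend only on $A$ and $\beta$. This uniformity is what makes (1.5) informative for non-sparse solutions. For a single right-hand side some variational source condition exists in great generality [5], and if all $\tau_n(S)$ are positive, every concave index function lies below a function of the form (1.5).

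For non-injective $A$ the closest work is that of Flemming [4]. Theorem 4.3 there characterizes (1.4) on $\ell^1$ with linear $\varphi$ by a family of range conditions, and Theorem 6.1 there derives (1.5) from a similar family. These conditions must be verified for each $y^\dagger$. They may force $\beta$ to be small, and they may fail for every $\beta$ (Example 7.3 below). In [6, Section 5] it is asked whether injectivity can be dropped, and it is suggested that assumptions on the angle between the null space $\mathcal N(A)$ and the faces of the unit ball may be needed.

We prove the following under (1.3) alone. For every $\beta\in(0,1)$ there are numbers $\gamma_n$, depending only on $A$ and $\beta$, such that for all $y^\dagger\in\mathcal R(A)$ and all $n$

$$\beta\operatorname{dist}(x,S)\le\|x\|-\|S\|+2\Lambda_n\tau_n(S)+\gamma_n\|Ax-y^\dagger\|\quad\text{for all }x\in M_0, \tag{1.6}$$

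$$\beta\operatorname{dist}(x,L)\le\|x\|-\|S\|+2\tau_n(S)+\gamma_n\|Ax-y^\dagger\|\quad\text{for all }x\in\ell^1. \tag{1.7}$$

The set $M_0$ contains all minimizers of (1.2), and the numbers $\Lambda_n\in[1,\infty)$ depend only on $\mathcal N(A)$.

By (1.7), the theorem of [6] holds without injectivity if the error is the distance to $L$. For sparse $S$, estimate (1.6) is the inequality of [4, Theorem 4.3] on $M_0$, with no range condition, with $\beta$ arbitrarily close to one, and with one constant for all solution sets supported in $\{1,\dots,n\}$. For non-sparse $S$ it gives a rate whenever $\inf_n\Lambda_n\tau_n(S)=0$. Section 5 determines when $\Lambda_n=1$ for all $n$, and Example 7.1 shows that otherwise this decay requirement can be necessary for every method. The general proofs do not estimate $\gamma_n$. Section 6 gives explicit values under an additional hypothesis.

For unique solutions, linear rates were characterized in [8] and, for general convex penalties in finite dimensions, in [13]. The criterion of [13] also uses the set of all possible regularized solutions. Converse results for Hölder rates, in a setting which implies injectivity, are in [12]. In finite dimensions $S$ is known to depend Lipschitz continuously on $y^\dagger$ [11]. Imposing a variational source condition only on a set containing the regularized solutions is standard, see [10]. Further sources of ideas are named where we use them.

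### 1.2 Sequences

A sequence is *sparse* if it has finitely many non-zero components. We write $P_nx:=(x_1,\dots,x_n,0,\dots)$ and $Q_nx:=x-P_nx$. The relation $u\sqsubseteq x$ means that each $u_k$ lies between $0$ and $x_k$. Equivalently, $\|u\|+\|x-u\|=\|x\|$.

Every bounded sequence $(x^m)$ in $\ell^1$ has a weakly\* convergent subsequence, and for bounded sequences weak\* convergence is componentwise convergence. If $x^m\to x$ weakly\*, dominated convergence gives

$$\|x^m\|-\|x^m-x\|\to\|x\|. \tag{1.8}$$

Moreover, for fixed $N$ and $\theta\in(0,1)$,

$$\theta P_Nx\sqsubseteq x^m\quad\text{for all large }m. \tag{1.9}$$

### 1.3 Norm minimizing elements

For $x\in\ell^1$ let $S(x)$ be the set of norm minimizing solutions for the right-hand side $Ax$, and put $\tau_n(x):=\tau_n(S(x))$. Define

$$M:=\{x\in\ell^1:x\in S(x)\},\qquad M_0:=\{x\in M:\tau_n(x)=0\text{ for some }n\}.$$

Both sets are cones, in general not convex, and both depend only on $\mathcal N(A)$. The set $M$ is closed, because $x\in M$ means $\|x\|\le\|x+h\|$ for all $h\in\mathcal N(A)$.

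## 2 Regularized solutions and error estimates

**Lemma 2.1.** *For each $y^\dagger\in\mathcal R(A)$ the set $S$ is non-empty, every $x\in\ell^1$ has a nearest point in $S$, and $\tau_n(S)\to0$.*

*Proof.* By (1.3), weak\* limits of solutions are solutions. Weak\* compactness and lower semi-continuity of the norm give the first two assertions. The numbers $\tau_n(S)$ are non-increasing. If they all exceed some $\varepsilon>0$, choose $x^m\in S$ with $\|Q_mx^m\|>\varepsilon$. A weak\* limit $z$ of a subsequence is a solution with $\|P_Nz\|\le\|S\|-\varepsilon$ for all $N$, which is impossible. □

Minimizers of (1.2) exist under (1.3), see [4, Proposition 2.2].

**Lemma 2.2.** *Every minimizer of (1.2) belongs to $M_0$.*

*Proof.* For a minimizer $x$ the optimality condition provides $\eta\in Y^*$ such that $\xi:=A^*\eta$ satisfies $\|\xi\|_\infty\le1$ and $\langle\xi,x\rangle=\|x\|$. If $Az=Ax$, then $\|z\|\ge\langle\xi,z\rangle=\|x\|$. Equality forces $z_k=0$ whenever $|\xi_k|<1$, and by (1.3) this covers all but finitely many $k$. □

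The next proposition is the usual passage to rates, cf. [6, 10]. We include its proof to show that only elements of $M_0$ are tested.

**Proposition 2.3.** *Let $\beta,\delta>0$, let $E$ be $\operatorname{dist}(\cdot,S)$ or $\operatorname{dist}(\cdot,L)$, and let $\varphi:[0,\infty)\to[0,\infty)$ be concave and non-decreasing. Assume*

$$\beta E(x)\le\|x\|-\|S\|+\varphi(\|Ax-y^\dagger\|)\quad\text{for all }x\in M_0.$$

*(i) If $\varphi(\delta)>0$ and $\alpha=\delta^p/\varphi(\delta)$, then $\beta E(x_\alpha^\delta)\le2\varphi(\delta)$.*

*(ii) If $\delta\le\|Ax_\alpha^\delta-y^\delta\|\le c\delta$, then $\beta E(x_\alpha^\delta)\le(1+c)\varphi(\delta)$.*

*Proof.* Write $\|Ax_\alpha^\delta-y^\delta\|=s\delta$. Comparison with an element of $S$ in (1.2) gives $\|x_\alpha^\delta\|-\|S\|\le\delta^p(1-s^p)/(p\alpha)$. Lemma 2.2 and concavity yield

$$\beta E(x_\alpha^\delta)\le\frac{\delta^p}{p\alpha}(1-s^p)+(1+s)\varphi(\delta).$$

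In case (i) use Young's inequality $s\le s^p/p+1-1/p$. In case (ii) use $1\le s\le c$. □

## 3 Distance to norm minimizing solutions

The basic observation is that a part of a norm minimizing element may be exchanged for any norm minimizing element with the same image.

**Lemma 3.1.** *Let $x\in M$ and $u\sqsubseteq x$. Then $u\in M$, and every $z\in S(u)$ satisfies $z\sqsubseteq x-u+z\in S(x)$. Further,*

$$\tau_n(x)\ge\tau_n(u)+\|Q_n(x-u)\|\quad\text{for all }n. \tag{3.1}$$

*In particular, $x\in M_0$ implies $u\in M_0$.*

*Proof.* For $z\in S(u)$ the element $x-u+z$ has the same image as $x$. Hence

$$\|x\|\le\|x-u+z\|\le\|x-u\|+\|z\|\le\|x-u\|+\|u\|=\|x\|.$$

Equality holds throughout. Thus $u\in M$, $x-u+z\in S(x)$, and $|x_k-u_k+z_k|=|x_k-u_k|+|z_k|$ for all $k$. Summing over $k>n$ and taking the supremum over $z$ gives (3.1). □

We call a pair $(u,v)\in M\times M$ *separated* if

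$$u_kz_k\le0\quad\text{for all }k\text{ and all }z\in S(v).$$

This is equivalent to $\operatorname{dist}(u,S(v))=\|u\|+\|v\|$.

**Lemma 3.2.** *Let $(u,v)$ be separated.*

*(i) If $u'\sqsubseteq su$ and $v'\sqsubseteq tv$ with $s,t>0$, then $(u',v')$ is separated.*

*(ii) If $Au=Av$, then $u=v=0$.*

*Proof.* In (i) we may take $s=t=1$. By Lemma 3.1, $u'$ and $v'$ belong to $M$, and each $z\in S(v')$ satisfies $z\sqsubseteq\tilde z$ for some $\tilde z\in S(v)$. From $u_k\tilde z_k\le0$ we get $u'_kz_k\le0$. In (ii) we have $u\in S(v)$, so $u_k^2\le0$ for all $k$ and $\|v\|=\|u\|=0$. □

We now reduce the distance to $S$ to separated pairs. A related finite-dimensional reduction underlies the facial distance of Peña and Rodríguez [14].

**Proposition 3.3.** *For $y^\dagger\in\mathcal R(A)$ and $x\in M$ there are $\tilde x\in S$ and a separated pair $(u,v)$ with $u\sqsubseteq x$, $v\sqsubseteq\tilde x$ and*

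$$\operatorname{dist}(x,S)=\|u\|+\|v\|,\qquad\|x\|-\|S\|=\|u\|-\|v\|,\qquad Ax-y^\dagger=Au-Av.$$

*Moreover, $\tau_n(v)\le\tau_n(S)$ for all $n$, and $u\in M_0$ if $x\in M_0$.*

*Proof.* Let $\tilde x$ be a point of $S$ nearest to $x$. If $x_k\tilde x_k>0$, let $w_k$ be whichever of $x_k$ and $\tilde x_k$ has the smaller modulus. Otherwise put $w_k:=0$. Set $u:=x-w$ and $v:=\tilde x-w$. Then $u\sqsubseteq x$, $v\sqsubseteq\tilde x$ and $u_kv_k\le0$ for all $k$, which gives the three identities.

Lemma 3.1 gives $u,v\in M$, the last two assertions, and $w+z\in S$ for each $z\in S(v)$. Therefore

$$\|u-z\|=\|x-(w+z)\|\ge\operatorname{dist}(x,S)=\|u\|+\|v\|\quad\text{for all }z\in S(v),$$

and the pair is separated. □

For $v\in M$ put

$$\tau_n^*(v):=\sup_N\tau_n(P_Nv).$$

By (3.1) the terms are non-decreasing in $N$, and

$$\|Q_nv\|\le\tau_n^*(v)\le\tau_n(v)\le\|v\|. \tag{3.2}$$

**Lemma 3.4.** *Let $(u^m,v^m)$ be a bounded sequence of separated pairs with $\|Au^m-Av^m\|\to0$. Then a subsequence converges weakly\* to some $(u,v)\in M\times M$, and along it the following holds with numbers $a,b\ge0$.*

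*(i) $Au=Av$ and $\|u\|=\|v\|$.*

*(ii) $\|u^m-u\|\to a$, $\|u^m\|\to\|u\|+a$, $\|v^m-v\|\to b$ and $\|v^m\|\to\|v\|+b$.*

*(iii) All pairs $(P_Nu,P_Nv)$ are separated. If all $u^m$ lie in $M_0$, then so do all $P_Nu$.*

*(iv) Either $v=0$ or $v$ is not sparse.*

*(v) $\liminf_m\tau_n(v^m)\ge\tau_n^*(v)+b$ for all $n$.*

*Proof.* Pass to a weakly\* convergent subsequence along which the norms converge. Then (ii) is (1.8). Item (iii) follows from (1.9) and Lemmas 3.1 and 3.2. As $M$ is closed, $u$ and $v$ belong to $M$. Weak\*-to-weak continuity gives $Au=Av$, and hence (i).

If $v$ is sparse, then $(P_Nu,v)$ is separated for all large $N$. Since $u\in S(v)$, this gives $u=0$ and so $v=0$, proving (iv).

For (v) fix $N\ge n$ and $\theta\in(0,1)$. By (1.9) and (3.1), for large $m$

$$\tau_n(v^m)\ge\theta\tau_n(P_Nv)+\|Q_n(v^m-\theta P_Nv)\|\ge\theta\tau_n(P_Nv)+\|Q_Nv^m\|.$$

The last term tends to $\|v\|+b-\|P_Nv\|\ge b$. Now let $\theta\to1$ and $N\to\infty$. □

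A separated pair with equal images is zero by Lemma 3.2, but the limit in Lemma 3.4 need not be zero. We call $(u,v)$ a *critical pair* if

$$v\ne0,\quad Au=Av,\quad\text{and for all }N:\ P_Nu\in M_0\text{ and }(P_Nu,P_Nv)\text{ is separated}.$$

As in the proof above, a critical pair lies in $M\times M$, satisfies $\|u\|=\|v\|$, and has non-sparse $v$. In particular $\tau_n^*(v)>0$. We define

$$\Lambda_n:=\sup\Bigl\{\frac{\|v\|}{\tau_n^*(v)}:(u,v)\text{ is critical}\Bigr\}, \tag{3.3}$$

and $\Lambda_n:=1$ if there is no critical pair.

**Proposition 3.5.** *We have $1\le\Lambda_n<\infty$ for all $n$. If a critical pair exists, then $\Lambda_n\to\infty$.*

*Proof.* The lower bound and the last assertion follow from (3.2) and Lemma 2.1. Suppose $\Lambda_n=\infty$. By (3.2) there are critical pairs $(u^m,v^m)$ with $\|u^m\|=\|v^m\|=1$ and $\|Q_nv^m\|\to0$. Truncate the $m$-th pair at an index so large that both members change by at most $1/m$ in norm. Lemma 3.4 applies to the truncated pairs. The limit satisfies $\|P_nv\|=1$ and $Q_nv=0$, contradicting item (iv). □

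## 4 Two variational source conditions

**Theorem 4.1.** *Let $\mathcal R(A^*)\subseteq c_0$ and $n\in\mathbb N$.*

*(i) For every $\beta\in(0,1)$ there is $\gamma_n>0$ such that*

$$\beta\operatorname{dist}(x,S)\le\|x\|-\|S\|+2\Lambda_n\tau_n(S)+\gamma_n\|Ax-y^\dagger\| \tag{4.1}$$

*for all $y^\dagger\in\mathcal R(A)$ and all $x\in M_0$.*

*(ii) Suppose that a critical pair exists. If for some $\beta>0$ and some $\gamma_n$ the inequality (4.1) holds for all such $y^\dagger$ and $x$ with a number $C$ in place of $2\Lambda_n$, then $C\ge2\beta\Lambda_n$.*

*Proof.* (i) Suppose that $\gamma_n=m$ fails for every $m\in\mathbb N$. Proposition 3.3 gives separated pairs $(u^m,v^m)$ with $u^m\in M_0$ and

$$\beta(\|u^m\|+\|v^m\|)>\|u^m\|-\|v^m\|+2\Lambda_n\tau_n(v^m)+m\|Au^m-Av^m\|. \tag{4.2}$$

These pairs are non-zero, and we scale them to $\|u^m\|+\|v^m\|=1$. Then $\|Au^m-Av^m\|<2/m$, so Lemma 3.4 applies and yields

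$$2\|v\|+a+b=1.$$

Either $v=0$ or the limit pair is critical. In both cases $\Lambda_n\tau_n^*(v)\ge\|v\|$. Passing to the limit in (4.2) and using $\Lambda_n\ge1$ we obtain

$$\beta\ge a-b+2\Lambda_n\bigl(\tau_n^*(v)+b\bigr)\ge a+b+2\|v\|=1,$$

a contradiction.

(ii) For a critical pair $(u,v)$ take $x:=P_Nu$ and $y^\dagger:=AP_Nv$. Then

$$\beta(\|P_Nu\|+\|P_Nv\|)\le\|P_Nu\|-\|P_Nv\|+C\tau_n(P_Nv)+\gamma_n\|AP_N(u-v)\|.$$

As $N\to\infty$ this becomes $2\beta\|v\|\le C\tau_n^*(v)$. □

For sparse solutions the factor $\Lambda_n$ plays no role.

**Corollary 4.2.** *Let $\mathcal R(A^*)\subseteq c_0$ and $\beta\in(0,1)$. If all elements of $S$ are sparse, then $\tau_n(S)=0$ for some $n$, and*

$$\beta\operatorname{dist}(x,S)\le\|x\|-\|S\|+\gamma_n\|Ax-y^\dagger\|\quad\text{for all }x\in M_0, \tag{4.3}$$

*where $\gamma_n$ depends only on $A$, $\beta$ and $n$.*

*Proof.* Only the first assertion needs an argument. Suppose there are $x^j\in S$ with $Q_jx^j\ne0$ for all $j$. Then $z:=\sum_j2^{-j}x^j$ is a solution with $\|z\|\le\|S\|$. So $z\in S$ and no cancellation occurs in the sum. Thus $z$ is not sparse. □

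If the error is the distance to $L$, neither the factor $\Lambda_n$ nor the restriction to $M_0$ is needed.

**Theorem 4.3.** *Let $\mathcal R(A^*)\subseteq c_0$. For every $\beta\in(0,1)$ and $n\in\mathbb N$ there is $\gamma_n>0$ such that*

$$\beta\operatorname{dist}(x,L)\le\|x\|-\|S\|+2\tau_n(S)+\gamma_n\|Ax-y^\dagger\|$$

*for all $y^\dagger\in\mathcal R(A)$ and all $x\in\ell^1$.*

*Proof.* The formula $|y|_A:=\min\{\|h\|:Ah=y\}$ defines a norm on $\mathcal R(A)$. We have $\operatorname{dist}(x,L)=|Ax-y^\dagger|_A$, and $\|u\|=|Au|_A$ for $u\in M$. Replacing $x$ by an element of $S(x)$ leaves the left-hand side of the claim unchanged and does not increase the right-hand side. So it suffices to treat $x\in M$.

If the claim fails, Proposition 3.3 gives separated pairs with

$$\beta D_m>\|u^m\|-\|v^m\|+2\tau_n(v^m)+m\|Au^m-Av^m\|, \tag{4.4}$$

where $D_m:=|Au^m-Av^m|_A$. The triangle inequality gives $\bigl|\|u^m\|-\|v^m\|\bigr|\le D_m$. Hence $D_m>0$, and we scale to $D_m=1$. Now (4.4) implies $\|Q_nv^m\|<1$ and $\|Au^m-Av^m\|<2/m$.

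The pairs are bounded. Otherwise $\|v^m\|\to\infty$ along a subsequence, and Lemma 3.4 applies to the pairs divided by $\|v^m\|$. Their limit satisfies $\|P_nv\|=1$ and $Q_nv=0$, which item (iv) excludes.

So Lemma 3.4 applies to the pairs themselves. Since $Au=Av$,

$$1=D_m\le\|u^m-u\|+\|v^m-v\|\to a+b.$$

The limit in (4.4) now gives $\beta\ge a-b+2b\ge1$, a contradiction. □

We may assume $\gamma_n\ge1$ and use the same numbers in both theorems. With the parameter choices of Proposition 2.3 we obtain

$$\operatorname{dist}(x_\alpha^\delta,S)\le C\inf_n\bigl(2\Lambda_n\tau_n(S)+\gamma_n\delta\bigr),\qquad\operatorname{dist}(x_\alpha^\delta,L)\le C\inf_n\bigl(2\tau_n(S)+\gamma_n\delta\bigr). \tag{4.5}$$

Here $C=2/\beta$ for the respective a priori choice and $C=(1+c)/\beta$ for the discrepancy principle. By Lemma 2.1 the second bound tends to zero with $\delta$ for every $y^\dagger$.

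**Remark 4.4.** Corollary 4.2 is false with $\ell^1$ in place of $M_0$. For $Ax=x_1+x_2/2$ and $y^\dagger=1$ the element $x=2e^{(2)}$ forces $\beta\le1/3$, as found in [4, Example 7.2].

**Remark 4.5.** The value $\beta=1$ cannot be reached in general, cf. [6, Section 5]. Take the injective operator $Ax=(2^{-k}(x_1+x_{k+1}))_k\in\ell^2$ and $S=\{e^{(1)}\}$. For $x=e^{(2)}+\dots+e^{(N+1)}$, inequality (4.3) with $\beta=1$ would give $2\le\gamma_n2^{-N}$ for all $N$.

## 5 Operators without critical pairs

We now determine when the function (1.5) itself works for the distance to $S$. For a sequence $\rho$ of positive numbers tending to zero let

$$\mathcal Y_\rho:=\{y^\dagger\in\mathcal R(A):\tau_n(S)\le\rho_n\text{ for all }n\}.$$

A *method* is any family of maps $R_\delta:Y\to\ell^1$. It *converges uniformly* on a set of right-hand sides if the supremum of $\operatorname{dist}(R_\delta(y^\delta),S)$ over all $y^\dagger$ in this set and all $y^\delta$ with $\|y^\delta-y^\dagger\|\le\delta$ tends to zero with $\delta$. *Finite basis injectivity* means that $\mathcal N(A)$ contains no non-zero sparse element.

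**Theorem 5.1.** *Let $\mathcal R(A^*)\subseteq c_0$. The following are equivalent.*

*(i) There is no critical pair.*

*(ii) For every $\beta\in(0,1)$ there is a sequence $(\gamma_n)$ such that (1.4) holds with the function (1.5) for all $y^\dagger\in\mathcal R(A)$ and all $x\in M_0$.*

*(iii) The same holds for some $\beta>0$ and with some constant in place of the factor $2$ in (1.5).*

*They imply the next statement, and under finite basis injectivity they are equivalent to it.*

*(iv) On each set $\mathcal Y_\rho$ some method converges uniformly.*

*Proof.* Theorem 4.1(i) shows that (i) implies (ii), and (ii) implies (iii). If (iii) holds and a critical pair exists, Theorem 4.1(ii) shows that $(\Lambda_n)$ is bounded, contrary to Proposition 3.5.

Assume (ii) with $\gamma_n\ge1$. Apply Proposition 2.3(i) with $\varphi(t)=\inf_n(2\rho_n+\gamma_nt)$, which tends to zero with $t$. This gives (iv), the method being (1.2).

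Finally assume finite basis injectivity and let $(u,v)$ be critical. Put $\rho_n:=\tau_n(v)=\tau_n(u)$. These numbers are positive and tend to zero. By (3.1) all $AP_Nu$ and $AP_Nv$ belong to $\mathcal Y_\rho$. Since $P_Nu\in M_0$, the set $S(P_Nu)$ consists of sparse elements and therefore equals $\{P_Nu\}$.

Fix $\delta>0$. For large $N$ both $AP_Nu$ and $AP_Nv$ are within $\delta$ of $y^\delta:=Au$. For any method, $z:=R_\delta(y^\delta)$ satisfies

$$\|z-P_Nu\|+\operatorname{dist}(z,S(P_Nv))\ge\|P_Nu\|+\|P_Nv\|\to2\|v\|.$$

The worst-case error on $\mathcal Y_\rho$ is thus at least $\|v\|$ for every $\delta$, and (iv) fails. □

**Corollary 5.2.** *Let $\mathcal R(A^*)\subseteq c_0$. The statements of Theorem 5.1 hold in each of the following cases.*

*(a) Every $y^\dagger\in\mathcal R(A)$ has exactly one norm minimizing solution.*

*(b) $\mathbb N$ can be partitioned into finite blocks such that the restriction of each element of $\mathcal N(A)$ to each block belongs to $\mathcal N(A)$.*

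*Proof.* Let $(u,v)$ be critical. In case (a) we have $u=v$, and $u_kv_k\le0$ gives $v=0$. In case (b) the restrictions of $u$ and $v$ to a block form a separated pair with equal images, so they vanish by Lemma 3.2. Both conclusions contradict $v\ne0$. □

Neither case involves a lower bound on angles between $\mathcal N(A)$ and the faces of the unit ball.

## 6 Range conditions and explicit constants

In this section $\beta\in(0,1]$ and $\mu:=(1-\beta)/(1+\beta)$. We first characterize the constants in (4.3) by range conditions, as [4, Theorem 4.3] does on the whole space. Fix $n$ and call a separated pair $(u,v)$ *admissible* if $u\in M_0$ and $\tau_n(v)=0$.

**Theorem 6.1.** *Let $\mathcal R(A^*)\subseteq c_0$. Inequality (4.3) holds for all $y^\dagger$ with $\tau_n(S)=0$ if and only if for each admissible pair $(\omega,\sigma)$ with components in $\{-1,0,1\}$ there is $\eta\in Y^*$ with $\|\eta\|\le\gamma_n/(1+\beta)$ and*

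$$\begin{cases}\sigma_k[A^*\eta]_k\ge1,&\text{if }\sigma_k\ne0,\\ \omega_k[A^*\eta]_k\le\mu,&\text{if }\omega_k\ne0.\end{cases} \tag{6.1}$$

*Proof.* The first statement is equivalent to

$$\|v\|-\mu\|u\|\le\frac{\gamma_n}{1+\beta}\|Av-Au\|\quad\text{for all admissible }(u,v). \tag{6.2}$$

One direction is Proposition 3.3. For the other take $x=u$ and $y^\dagger=Av$.

Admissible pairs are sparse. By Lemmas 3.1 and 3.2, admissibility depends only on the signs of the components and persists if components are set to zero. If $\eta$ satisfies (6.1) for $(\operatorname{sgn}u,\operatorname{sgn}v)$, then $\langle\eta,Av-Au\rangle\ge\|v\|-\mu\|u\|$, which gives (6.2).

Conversely assume (6.2), and let $(\omega,\sigma)\ne(0,0)$, the zero pair being trivial. Let $\Delta$ be the convex hull of the pairs $(\omega_ke^{(k)},0)$ with $\omega_k\ne0$ and $(0,\sigma_ke^{(k)})$ with $\sigma_k\ne0$. Consider

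$$\langle\eta,Av-Au\rangle-\|v\|+\mu\|u\|$$

for $(u,v)\in\Delta$ and $\eta$ in the weak\* compact ball of radius $\gamma_n/(1+\beta)$. This function is affine and continuous in each of the two variables. By (6.2) its maximum over $\eta$ is always non-negative. The minimax theorem gives one $\eta$ for which it is non-negative on all of $\Delta$. At the vertices of $\Delta$ this is (6.1). □

In [4] a single $\eta$ has to control all components outside the support of $S$. In (6.1) it only has to control the support of one element of $M_0$. By Corollary 4.2 these weaker conditions can always be met, for every $\mu\in(0,1)$.

The next result needs stability only on sets of columns on which $A$ is injective. Its proof adapts the sign-compatible decompositions known from proximity theorems in linear and separable convex programming [2, 9]. The final splitting into head and tail is that of [1, 7].

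**Theorem 6.2.** *Assume that*

$$\|P_nh\|\le\mu\|Q_nh\|+\frac{\gamma_n}{1+\beta}\|Ah\| \tag{6.3}$$

*for every sparse $h$ for which the columns $Ae^{(k)}$ with $h_k\ne0$ are linearly independent. Then for all $x,x^\dagger\in M$*

$$\beta\operatorname{dist}(x,S(x^\dagger))\le\|x\|-\|x^\dagger\|+2\|Q_nx^\dagger\|+\gamma_n\|Ax-Ax^\dagger\|.$$

*Proof.* Call $h$ *irreducible* if no non-zero $z\in\mathcal N(A)$ satisfies $z\sqsubseteq h$. We first extend (6.3) to all irreducible $h$. For sparse irreducible $h$ consider the polyhedron

$$G:=\{g:Ag=Ah,\ g_kh_k\ge0\text{ for all }k,\ g_k=0\text{ if }h_k=0\}.$$

It is bounded, since a small multiple of a recession direction would contradict irreducibility. Its vertices have linearly independent columns and thus satisfy (6.3). Both sides of (6.3) are affine on $G$, so (6.3) holds at $h\in G$. For general irreducible $h$, apply this to the irreducible elements $P_Nh$ and let $N\to\infty$.

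The set $\{z\in\mathcal N(A):z\sqsubseteq x-x^\dagger\}$ is compact. Choose $z$ in it with maximal norm, and put $\tilde x:=x^\dagger+z$ and $h:=x-\tilde x$. By maximality $h$ is irreducible. Convexity of the modulus gives

$$|x_k^\dagger+z_k|+|x_k-z_k|\le|x_k^\dagger|+|x_k|\quad\text{for all }k.$$

As $\|x-z\|\ge\|x\|$, we get $\|\tilde x\|\le\|x^\dagger\|$, that is, $\tilde x\in S(x^\dagger)$.

Next, $|x_k|-|\tilde x_k|\ge|h_k|-2|x_k^\dagger|$ for all $k$. Indeed, if $\tilde x_kh_k\ge0$, the left-hand side equals $|h_k|$. Otherwise $z_kh_k\ge0$ implies $\tilde x_kz_k\le0$. Then $|\tilde x_k|\le|\tilde x_k-z_k|=|x_k^\dagger|$, and the triangle inequality gives the claim.

We use this estimate for $k>n$, and $|x_k|-|\tilde x_k|\ge-|h_k|$ for $k\le n$. Together with (6.3) we obtain

$$\beta\|h\|-\|x\|+\|x^\dagger\|\le(1+\beta)\|P_nh\|-(1-\beta)\|Q_nh\|+2\|Q_nx^\dagger\|\le\gamma_n\|Ah\|+2\|Q_nx^\dagger\|.$$

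Since $\operatorname{dist}(x,S(x^\dagger))\le\|h\|$ and $Ah=Ax-Ax^\dagger$, the proof is complete. □

Here the tail of any single element of $S$ may be used in place of $\tau_n(S)$.

## 7 Examples

All three operators below have weakly null columns and thus satisfy (1.3). The first has critical pairs. The second shows that the restriction to norm minimizing elements can change the order of the rate. The third is taken from [4].

**Example 7.1.** Let $h_{2j-1}=h_{2j}:=2^{-j}$ and define $A:\ell^1\to\ell^2$ by $Ax:=x-2x_1h$. Then $\mathcal N(A)=\mathbb Rh$ and $\|h\|=2$. We claim that

$$\Lambda_{2j}=2^j.$$

Let $(u,v)$ be critical with $\|v\|=1$. The midpoint of $u$ and $v$ belongs to $S(v)$, so $u_kv_k\ge0$ for all $k$. Since also $u_kv_k\le0$, the supports are disjoint. Hence $u-v=\pm h$ and $|v_k|\in\{0,h_k\}$. Thus $\|Q_{2j}v\|=1-\|P_{2j}v\|$ is an integer multiple of $2^{-j}$, and it is positive because $v$ is not sparse. By (3.2), $\Lambda_{2j}\le2^j$.

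Now let $u$ and $-v$ be the restrictions of $h$ to the odd and to the even indices. For $w=P_Nu$ or $w=P_Nv$ and $t\ne0$ we have

$$\|w+th\|\ge\|w\|+2|t|(1-\|w\|)>\|w\|.$$

So $S(w)=\{w\}$, the pair $(u,v)$ is critical, and $\tau_{2j}^*(v)=2^{-j}$. This proves the claim.

Given positive numbers $r_j$, consider all right-hand sides with $\tau_{2j}(S)\le r_j$ for every $j$. If $\inf_j2^jr_j=0$, then Theorem 4.1 and Proposition 2.3(i) show that (1.2) converges uniformly on this set, with rate $\inf_j(2^{j+1}r_j+\gamma_{2j}\delta)$. If the infimum is some $c>0$, the set contains all $cAP_Nu$ and $cAP_Nv$. The last argument in the proof of Theorem 5.1 then shows that no method converges uniformly on it. So $\Lambda_n$ gives the exact decay threshold for this operator.

**Example 7.2.** Let $\nu>0$ and $c_l:=(1+2^{-l})/2$. Define $A:\ell^1\to\ell^2$ by

$$[Ax]_{2l-1}:=l^{-\nu}(x_{3l-2}+c_lx_{3l}),\qquad[Ax]_{2l}:=l^{-\nu}(x_{3l-1}+c_lx_{3l}).$$

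A linearly independent set of columns contains at most two of the three columns of each block. After the factor $l^{-\nu}$ is removed, any two of these form a matrix with entries in $[0,1]$ and determinant of modulus at least $1/2$. By the Cauchy–Schwarz inequality, (6.3) holds with $\mu=0$ and $\gamma_n=Cn^{\nu+1/2}$.

For $s>0$ let $x_{3l}^\dagger:=l^{-1-s}$, with all other components zero. On block $l$ each element of $\mathcal N(A)$ is a multiple of $(c_l,c_l,-1)$, and $2c_l>1$. Hence $x^\dagger$ and all its truncations are unique norm minimizing solutions. Theorem 6.2 and Proposition 2.3 give, uniformly for these solutions, the rate

$$\mathcal O\bigl(\delta^{2s/(2s+2\nu+1)}\bigr).$$

No method has a better worst-case order on this set. Indeed, $x^\dagger-P_{3m}x^\dagger$ has norm of order $m^{-s}$, and its image has norm of order $m^{-s-\nu-1/2}$.

Suppose now that (1.4) holds for $y^\dagger=Ax^\dagger$ on all of $\ell^1$, with some $\beta>0$ and some non-decreasing $\varphi$. Replace each block $l>m$ of $x^\dagger$ by $l^{-1-s}(c_l,c_l,0)$. This preserves the image and increases the norm by some $\kappa\le2^{-m}$. Then decrease the third component by $\kappa$. The resulting $x$ satisfies $\|x\|=\|x^\dagger\|$ and $\|Ax-y^\dagger\|\le2^{1-m}$. Therefore

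$$\varphi(2^{1-m})\ge\beta\sum_{l>m}l^{-1-s},$$

and $\varphi(t)\ge c|\log t|^{-s}$ for small $t$ with some $c>0$. Thus every condition (1.4) on $\ell^1$, including those of [4], gives at best a logarithmic rate here.

**Example 7.3.** The operator $A:\ell^1\to\ell^2$ of [4, Example 7.3] models differentiation from incomplete Fourier data. It is given by $[Ax]_{2l}=0$ and

$$[Ax]_1=\frac{x_1}2+\sum_l\frac{x_{2l+1}}{\sqrt2\,\pi l},\qquad[Ax]_{2l+1}=\frac{x_{2l}-x_{2l+1}-\sqrt2\,x_1}{2\pi l}.$$

Its null space consists of the summable sequences $(0,w_1,w_1,w_2,w_2,\dots)$ with $\sum_lw_l/l=0$.

Let $x^\dagger$ be positive at all even indices and zero at all odd ones. Each non-zero element of $\mathcal N(A)$ has some $w_l>0$, so $S=\{x^\dagger\}$. For each $l\ge2$ the hypothesis of [4, Theorem 6.1] requires some $\xi=A^*\eta$ with

$$\xi_2\le\mu,\qquad\xi_3\le\mu,\qquad\xi_{2l}\ge1,\qquad\xi_{2l+1}\ge-\mu.$$

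But $\xi$ annihilates $\mathcal N(A)$, so $\xi_2+\xi_3=l(\xi_{2l}+\xi_{2l+1})$. This gives $2\mu\ge l(1-\mu)$ for all $l$, and the hypothesis fails for every $\beta>0$.

We show that (6.3) nevertheless holds for every $\mu\in(0,1)$. Let $h$ be sparse with linearly independent columns, and put $r:=\|Ah\|$ and $d_l:=h_{2l}-h_{2l+1}$. Then

$$d_l=\sqrt2\,h_1+lb_l\quad\text{with}\quad\|b\|_{\ell^2}\le2\pi r.$$

Below, $K\ge2$ is an integer and $C$ denotes absolute constants. Averaging over $l\le K$ gives $|h_1|\le C(\|h\|/K+\sqrt K\,r)$. Splitting the next sum at $K$ we get

$$\sum_l\frac{|d_l|}l\le C|h_1|\log K+C\sqrt K\,r+\frac{\|h\|}K.$$

At most one $l$ has both $h_{2l}\ne0$ and $h_{2l+1}\ne0$, because the columns of two complete pairs are dependent. For all other $l$ we have $|h_{2l+1}|\le|d_l|$. The formula for $[Ah]_1$ controls the exceptional term, and so

$$\sum_l\frac{|h_{2l}|+|h_{2l+1}|}l\le C\Bigl(r+|h_1|+\sum_l\frac{|d_l|}l\Bigr).$$

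Combining the three estimates yields

$$\|P_nh\|\le Cn\log K\,\Bigl(\frac{\|h\|}K+\sqrt K\,r\Bigr).$$

Choose $K:=\lceil C_\mu n\log(n+1)\rceil$ with $C_\mu$ so large that the factor in front of $\|h\|$ is at most $\mu/(1+\mu)$ for all $n$. Then (6.3) holds with $\gamma_n=\mathcal O\bigl((n\log(n+1))^{3/2}\bigr)$.

Consequently, if some norm minimizing solution satisfies $\|Q_nx^\dagger\|=\mathcal O(n^{-s})$ with $s>0$, then Theorem 6.2 and the parameter choices of Proposition 2.3 give

$$\operatorname{dist}(x_\alpha^\delta,S)=\mathcal O\Bigl(\bigl(\delta\,|\log\delta|^{3/2}\bigr)^{2s/(2s+3)}\Bigr).$$
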